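# Kernel Regression under Soft Sparsity: Optimal Rates for $\ell_q$-regularization and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel regression with a coefficient-based $\ell_q$-penalty, $0<q\le1$, when the regression function is a kernel expansion with coefficients in an $\ell_r$-ball, $0<r\le 1$. Shi, Huang, Feng and Suykens (2019) left this soft sparsity problem open. We assume bounded outputs, an input density bounded below on $[0,1]^d$, and a kernel of smoothness $s\ge d/2$. All rates refer to the worst case over such kernels. First, we determine the exact rate of the global minimizers, with no logarithmic loss. It is minimax optimal if and only if $q\le r$, and for $r<1$ the optimal rate is polynomially faster than that of the kernel Lasso. Second, assuming the Dense versus Random conjecture for graphs, we show that no polynomial-time search for a local minimizer improves on the exponent of the Lasso. This holds for every penalty that is monotone in the absolute values of the coefficients, and for every feature selection rule followed by least squares. Under the same conjecture we find the exact exponent of the polynomial-time trade-off between sparsity and accuracy, down to the accuracy of the Lasso. These results also hold for Mercer kernels, with $s+d/2$ in place of $s$ in the exponents.

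**Keywords:** Learning Theory, Kernel Regression, $\ell_q$-regularization, Soft Sparsity, Empirical Covering Number, Computational Lower Bound

## 1. Introduction and Main Results

A kernel regression estimator is a linear combination of kernel functions, and one would like it to be both accurate and short. Penalizing the coefficients by the $\ell_1$-norm gives a convex problem. Penalizing them by the $\ell_q$-quasi-norm with $q<1$ is expected to work better for sparse targets, but then one can usually compute only a local minimizer. This paper determines how much is gained by taking $q<1$, and how much of the gain is available in polynomial time.

Let $X=[0,1]^d$ and let $\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$, where $M\ge1$. Denote the regression function by $f_\rho$, the marginal on $X$ by $\rho_X$, and the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$. Put $\langle f,g\rangle_m=\frac1m\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_m$, and regard $y$ as a function on the sample. For a kernel $K:X\times X\to\mathbb R$, write $K_t=K(\cdot,t)$ and $f_c=\sum_{i=1}^m c_iK_{x_i}$. The algorithm minimizes

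$$\mathscr T_{\gamma,q}(c)=\|y-f_c\|_m^2+\gamma\|c\|_q^q,\qquad c\in\mathbb R^m. \tag{1}$$

The number of non-zero coefficients is denoted by $\|c\|_0$. With $\pi_M$ the truncation to $[-M,M]$, the error of a function $g$ is

$$\operatorname{Err}(g)=\|\pi_M(g)-f_\rho\|_\rho^2 .$$

Shi et al. (2019) bounded the error of (1), and for $q<1$ the sparsity of certain local minimizers. Their rates deteriorate as $q$ decreases. They made no sparsity assumption on $f_\rho$, and proposed to clarify the role of $q$ by assuming *soft sparsity*, that is, membership in

$$\mathscr B_r(K)=\text{the closure in }\mathscr C(X)\text{ of }\Big\{\sum_{j=1}^k a_jK_{t_j}:\ k\in\mathbb N,\ t_j\in X,\ \sum_j|a_j|^r\le1\Big\}.$$

Fix $\lambda\in(0,1]$. Let $\mathscr P_r(K)$ be the set of distributions $\rho$ such that $f_\rho\in\mathscr B_r(K)$ and $\rho_X$ has a density bounded below by $\lambda$.

For $s>0$, let $\mathscr K^s$ be the unit ball of the Hölder space $\mathscr C^s(X\times X)$. Its members need not be symmetric or positive semi-definite. Let $\mathscr K^s_+$ be the subset of Mercer kernels. Throughout, $\mathscr K$ is either one of these classes, and

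$$\sigma=\begin{cases}s/d,&\mathscr K=\mathscr K^s,\\ s/d+1/2,&\mathscr K=\mathscr K^s_+,\end{cases}\qquad \alpha_u=\sigma+\frac1u-\frac12,\qquad \Theta(u)=\frac{2\alpha_u}{2\alpha_u+1}.$$

The exponent $\Theta(u)$ increases to $1$ as $u$ decreases to $0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d,s,q,r,M,\lambda$.

**Theorem 1** *Let $s>0$, $0<q,r\le1$ and $u=\max\{q,r\}$.*

*(i) Take $\gamma=m^{-1+q/(2u\sigma+2)}$. For every $K\in\mathscr K$ and $\rho\in\mathscr P_r(K)$, a global minimizer $\hat c$ of (1) satisfies*

$$\mathbb E\operatorname{Err}(f_{\hat c})\lesssim m^{-\Theta(u)}+m^{-2s/d}. \tag{2}$$

*If $q<1$, then also*

$$\mathbb E\|\hat c\|_0/m\lesssim m^{-\Theta(u)}+m^{-2s/d}. \tag{3}$$

*(ii) For every large $m$ there are $K\in\mathscr K$ and $\rho\in\mathscr P_r(K)$, with $f_\rho$ a combination of two kernel functions, such that the following holds with probability at least $1/2$. For every $\gamma>0$, every global minimizer of (1) has error $\gtrsim m^{-\Theta(q)}$.*

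*(iii) For every $m$ there is $K\in\mathscr K$ such that every estimator $\hat f$ has*

$$\sup_{\rho\in\mathscr P_r(K)}\mathbb E\|\hat f-f_\rho\|_\rho^2\gtrsim m^{-\Theta(r)}.$$

*For every $k$ there are $K\in\mathscr K$ and $\rho\in\mathscr P_r(K)$ such that every kernel expansion with at most $k$ terms has error $\gtrsim k^{-2\alpha_r}$.*

*(iv) For every $m$ there are $K\in\mathscr K^s$ and $\rho\in\mathscr P_r(K)$ such that $\inf_c\operatorname{Err}(f_c)\gtrsim m^{-2s/d}$ with probability at least $1/2$.*

The term $m^{-2s/d}$ comes from restricting the centers to the sample, and it is negligible when $s\ge d/2$. In that case the worst-case rate of (1) is exactly $m^{-\Theta(\max\{q,r\})}$, so the algorithm is minimax optimal if and only if $q\le r$. If moreover $q\le r$ and $q<1$, it uses $O(m^{1/(2\alpha_r+1)})$ terms on average. By (iii), this is the least order compatible with its accuracy.

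Theorem 1 concerns global minimizers. Our second result concerns what can be computed, and it applies to the following class of outputs.

**Definition 2** *An expansion $g=\sum_i c_iK_{\xi_i}$, with arbitrary centers $\xi_i\in X$, is a* shrinkage fit *if*

$$\sum_i\max\big\{0,\,-c_i\langle y-g,K_{\xi_i}\rangle_m\big\}\le\frac1m .$$

Replacing $c_i$ by $(1-t)c_i$ changes the empirical loss by $2t\,c_i\langle y-g,K_{\xi_i}\rangle_m+O(t^2)$. Hence the sum vanishes at every local minimizer of the loss plus a penalty that is non-decreasing in each $|c_i|$. The penalty may depend on the data in any way. This covers (1) for all $q$ and $\gamma$, as well as SCAD, MCP, SLOPE, the elastic net and the reweighted Lasso. The sum also vanishes at every stationary point of (1), and at the least squares fit on any selected set of centers. The tolerance $1/m$ allows for numerical error.

Our algorithms may be randomized. They may read the sample and evaluate $K$ to any polynomial number of bits. We use the following hardness assumption.

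**Assumption 1** *For every $\delta\in(0,1/10)$, no randomized polynomial-time test has both of the following properties as $n\to\infty$.*

- *It rejects the random graph $G(n,n^{\delta-1})$ with probability tending to one.*
- *With probability tending to one uniformly, it accepts every $n$-vertex graph in which some $k=\lceil n^\delta\rceil$ vertices span at least $k^{1+\delta/2}$ edges.*

This is a special case of the Dense versus Random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012), since the hidden subgraph has log-density $\delta/2$ and the random graph has the larger log-density $\delta$. The conjecture is unproved. It is supported by lower bounds for low-degree polynomials (Dhawan et al., 2023) and for sum-of-squares relaxations (Jones et al., 2023).

**Theorem 3** *Suppose that Assumption 1 holds. Let $s>0$, $0<r\le1$ and $\nu,\epsilon>0$. For each of the two tasks below, no algorithm with running time polynomial in $m$ succeeds with probability at least $1/2$ for all large $m$, all $K\in\mathscr K$ and all $\rho\in\mathscr P_r(K)$.*

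*(a) Return a shrinkage fit with error at most $m^{-\Theta(1)-\epsilon}$.*

*(b) Return any kernel expansion with at most $m^\nu$ terms and error at most $m^{-\nu(2\sigma+1)-\epsilon}$.*

*Conversely, let $s\ge d/2$ and $\nu\le 1/(2\sigma+2)$. If the factor $m^{-\epsilon}$ is replaced by a large constant, both tasks can be solved in polynomial time, (a) by the kernel Lasso and (b) by a pruned kernel Lasso.*

Neither exponent in Theorem 3 depends on $r$. Thus, under Assumption 1 and for $s\ge d/2$, the Lasso has the best worst-case exponent among all polynomial-time shrinkage methods, however small $r$ is. For example, take $\mathscr K=\mathscr K^d$ and $q=r=1/2$. The global minimizer has error $m^{-5/6}$ with $m^{1/6}$ terms. A polynomial-time search for a local minimizer cannot improve on the exponent $3/4$. A polynomial-time method limited to $m^{1/6}$ terms cannot improve on the exponent $1/2$.

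We now compare these results with earlier work. For finite dictionaries, minimax rates on $\ell_r$-balls were found by Raskutti et al. (2011) and Wang et al. (2014). Up to logarithms, their high-dimensional rate corresponds to $\sigma=0$. Entropy bounds for the Lasso with correlated features appear in van de Geer and Lederer (2013). For $q=1$ and $\mathscr K^s$, the exponent $\Theta(1)=(d+2s)/(2d+2s)$ is that of Shi et al. (2019), without their rounding of $s$ and their arbitrarily small loss. Their theorem concerns a smaller class of targets but allows any $\rho_X$. The sharp entropy and approximation bounds behind this case are due to Siegel and Xu (2024). Theorem 7 below extends the entropy bound to $q<1$ and improves it for Mercer kernels. Lin et al. (2014) obtained rates independent of $q$ for Gaussian kernels and smooth targets. Wang et al. (2026) study representer theorems for kernel expansions with $\ell_q$ coefficients.

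On the computational side, Natarajan (1995) and Foster et al. (2015) proved hardness of finding sparse approximate solutions of linear systems. The closest results to ours are by Zhang et al. (2014, 2017). The first paper gives a conditional gap for polynomial-time estimators that must be as sparse as the target. The second constructs designs on which separable penalties have bad local minimizers, and shows that a class of descent methods finds them. Theorem 3(a) restricts neither the size of the support nor the method of search, and its exponent is exact. G. Kelner et al. (2024) and Buhai et al. (2024) give evidence of a quadratic gap in sample size for unrestricted estimators in sparse linear regression.

Two restrictions should be kept in mind. The kernels in our lower bounds have finite rank and depend on $m$, so these bounds say nothing about a particular kernel such as a Matérn kernel. Also, Theorem 3 does not cover outputs that are neither shrinkage fits nor short expansions.

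Section 2 collects approximation tools, and Section 3 bounds the capacity of $\mathscr B_q(K)$. Sections 4 and 5 prove Theorem 1(i). Section 6 proves the rest of Theorem 1, and Section 7 proves Theorem 3.

## 2. Preliminaries

In this section and the next, $K\in\mathscr K$ and $Q$ is any probability measure on $X$. No constant depends on $K$ or $Q$. We write $s_j(T)$ for the singular values of an operator $T$. Its entropy number $e_j(T)$ is the infimum of the radii for which $2^{j-1}$ balls cover the image of the unit ball. Both sequences are multiplicative:

$$s_{i+j-1}(ST)\le s_i(S)s_j(T),\qquad e_{i+j-1}(ST)\le e_i(S)e_j(T).$$

### 2.1. Local interpolation

Like Shi et al. (2019), we start from local polynomial reproduction. Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $s$. Choose $D$ unisolvent points in the interior of $X$. By continuity, they are the centers of disjoint balls $U_1,\dots,U_D\subset X$ such that any points $\xi_i\in U_i$ are unisolvent, with Lagrange polynomials $P_i$ bounded uniformly on $X$.

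Rescale this configuration to a dyadic cube $I$ of side $h$. Taylor's theorem in the second variable of $K$ gives

$$\Big\|K_t-\sum_{i=1}^D P_i(t)K_{\xi_i}\Big\|_\infty\lesssim h^s,\qquad t\in I. \tag{4}$$

Suppose that $K$ is a Mercer kernel with reproducing kernel Hilbert space $\mathscr H_K$. The function $g$ inside the norm in (4) then satisfies

$$\|g\|_{\mathscr H_K}^2=g(t)-\sum_iP_i(t)g(\xi_i)\lesssim h^s .$$

To treat both classes together, put $(H,\omega)=(L^2_Q,\,s/d)$ for $\mathscr K^s$ and $(H,\omega)=(\mathscr H_K,\,s/(2d))$ for $\mathscr K^s_+$. Let $K_t^{(l)}$ be the interpolant in (4) on the dyadic cube of side $2^{-l}$ containing $t$, with nodes at the centers of the balls. With $L_l=D2^{ld}$, we have

$$\|K_t-K_t^{(l)}\|_H\lesssim L_l^{-\omega}, \tag{5}$$

and all $K^{(l)}_t$ lie in one subspace $V_l$ of dimension at most $L_l$.

The next lemma is a classical eigenvalue estimate; see Kühn (1987).

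**Lemma 4** *For $K\in\mathscr K^s_+$, the inclusion $J:\mathscr H_K\to L^2_Q$ satisfies $s_j(J)+e_j(J)\lesssim j^{-1/2-\omega}$.*

**Proof** Let $\Pi$ be the orthogonal projection onto $V_l$. The squared Hilbert–Schmidt norm of $J(1-\Pi)$ equals $\int\|(1-\Pi)K_x\|_H^2\,dQ(x)$, which is $\lesssim L_l^{-2\omega}$ by (5). Hence $s_{2L_l}(J)\lesssim L_l^{-1/2-\omega}$, and monotonicity gives the bound for every $j$. Polynomial decay of singular values implies the same decay of entropy numbers (Carl, 1981). ■

**Lemma 5** *For any $t_1,\dots,t_k\in X$, there is a subspace of $\mathbb R^k$ of dimension at least $k/2$ on which*

$$\Big\|\sum_jz_jK_{t_j}\Big\|_{L^2_Q}\lesssim k^{-\sigma}\|z\|_2 .$$

**Proof** The claim is immediate for $k<8D$. Otherwise take the largest $l$ with $L_l\le k/8$, and define $T:\mathbb R^k\to H$ by $Tz=\sum_jz_jK_{t_j}$. By (5), $T$ is within Hilbert–Schmidt distance $\lesssim k^{1/2-\omega}$ of an operator of rank at most $k/8$. Thus $s_{\lceil k/4\rceil}(T)\lesssim k^{-\omega}$, which settles the class $\mathscr K^s$. For $\mathscr K^s_+$, Lemma 4 gives $s_{2\lceil k/4\rceil-1}(JT)\lesssim k^{-2\omega-1/2}=k^{-\sigma}$. ■

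### 2.2. Pruning a kernel expansion

For $\mathscr K^s$, the rate in the next lemma is that of Siegel and Xu (2024). The proof uses iterated rounding, as in discrepancy theory.

**Lemma 6** *Let $g=\sum_ja_jK_{t_j}$ be a finite expansion and let $n\ge16$. There is an expansion $g'=\sum_ja'_jK_{t_j}$ with*

$$\|a'\|_0\le n,\qquad \|a'\|_1=\|a\|_1,\qquad \|g-g'\|_{L^2_Q}\lesssim\|a\|_1\,n^{-\sigma-1/2}.$$

*One prescribed linear functional of the coefficients can also be preserved.*

**Proof** Suppose that $a$ has $k>n$ non-zero entries. The $\lceil k/2\rceil$ smallest of them have modulus at most $2\|a\|_1/k$. Apply Lemma 5 to their centers. In the resulting subspace, require that $\sum_j\operatorname{sgn}(a_j)z_j=0$ and that the prescribed functional vanish at $z$. This leaves a subspace of dimension at least $k/4-2$.

Let $z$ be a vertex of the intersection of this subspace with the box $|z_j|\le|a_j|$. At least $k/4-2$ of the box constraints are tight. So one of $a+z$ and $a-z$ has at least $k/8-1\ge k/16$ fewer non-zero entries than $a$. No entry reverses its sign, so the $\ell_1$-norm is preserved. The function changes by

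$$\lesssim k^{-\sigma}\|z\|_2\lesssim \|a\|_1k^{-\sigma-1/2}.$$

Repeat until at most $n$ terms remain. The successive values of $k$ decrease geometrically and exceed $n$, so the errors sum to the stated bound. ■

## 3. Capacity of the hypothesis space under $\ell_q$-constraint

For a function class $\mathscr F$, let $\mathscr N_2(\mathscr F,\epsilon)$ be the supremum, over empirical measures $Q$, of its $\epsilon$-covering number in $L^2_Q$.

**Theorem 7** *For $K\in\mathscr K$, $0<q\le1$ and $\epsilon>0$,*

$$\log\mathscr N_2(\mathscr B_q(K),\epsilon)\lesssim\epsilon^{-1/\alpha_q}.$$

**Proof** We use two published estimates. Write $\psi(k,L)=k^{-1}\log(1+L/k)$.

- If $T:\ell_1^L\to H$ has norm at most one, then $e_k(T)\lesssim\psi(k,L)^{1/2}$ for $k\le L$ (Carl, 1985).
- The identity $\ell_q^L\to\ell_1^L$ has $e_k\lesssim\psi(k,L)^{1/q-1}$ for $k\le L$, and $e_k\lesssim2^{-k/(2L)}L^{1-1/q}$ for $k\ge L$ (Edmunds and Triebel, 1996, Section 3.2.2).

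Put $\beta=1/q-1/2$. By multiplicativity, the image under such a $T$ of the unit ball of $\ell^L_q$ is covered by $4^{k-1}$ balls of radius

$$\lesssim\psi(k,L)^\beta\quad\text{if }k\le L,\qquad\qquad\lesssim2^{-k/(2L)}L^{-\beta}\quad\text{if }k\ge L. \tag{6}$$

Set $K_t^{(-1)}=0$. On a dyadic cube $I$ of side $2^{-l}$, the difference $K^{(l)}_t-K^{(l-1)}_t$ is an $H$-valued polynomial in $t$ of degree less than $s$. It therefore equals $\sum_iP_i(t)v_{I,i}$, where the $v_{I,i}$ are its values at the nodes. By (5), $\|v_{I,i}\|_H\lesssim L_l^{-\omega}$. Consequently

$$\sum_ja_jK_{t_j}=\sum_{l\ge0}\ \sum_{I,i}z^{(l)}_{I,i}\,v_{I,i},\qquad z^{(l)}_{I,i}=\sum_{t_j\in I}a_jP_i(t_j).$$

The vector $z^{(l)}$ has $L_l$ entries, and $\|z^{(l)}\|_q\lesssim\|a\|_q$ because $q\le1$. For $\|a\|_q\le1$, estimate (6) thus applies to the $l$-th summand, with the extra factor $L_l^{-\omega}$.

Fix an integer $n\ge1$ and choose

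$$k_l=\lceil(nL_l)^{1/2}\rceil\quad\text{if }L_l\le n,\qquad\qquad k_l=\lceil n(n/L_l)^{\omega/(2\beta)}\rceil\quad\text{if }L_l>n .$$

Then $\sum_l(k_l-1)\lesssim n$. The radii sum to at most a constant times

$$\sum_{L_l\le n}L_l^{-\omega-\beta}\,2^{-\frac12\sqrt{n/L_l}}+n^{-\omega-\beta}\sum_{L_l>n}(n/L_l)^{\omega/2}\log^\beta(2L_l/n)\lesssim n^{-\omega-\beta}.$$

So the finite expansions with $\|a\|_q\le1$ are covered in $H$ by $e^{Cn}$ balls of radius $\lesssim n^{-\omega-\beta}$.

For $\mathscr K^s$ this radius is $n^{-\alpha_q}$. For $\mathscr K^s_+$, use Lemma 4 to cover each ball of $H$ by $2^{n-1}$ balls of $L^2_Q$. Their radius is $\lesssim n^{-2\omega-\beta-1/2}=n^{-\alpha_q}$. Passing to the uniform closure preserves these bounds. For $\epsilon\ge1$, one ball suffices. ■

## 4. Convergence analysis

Let $q\le u\le1$, $K\in\mathscr K$ and $\rho\in\mathscr P_u(K)$. This covers Theorem 1(i), since $\mathscr B_r(K)\subset\mathscr B_u(K)$ for $r\le u$. Take $\gamma$ as in that theorem, and put

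$$n=\lceil m^{1/(2\alpha_u+1)}\rceil,\qquad R=n^{1/q-1/u}=n^{\alpha_q-\alpha_u}.$$

Direct substitution gives

$$\gamma R^q\asymp\frac nm\asymp n^{-2\alpha_u}\asymp m^{-\Theta(u)}\asymp R^{2/(2\alpha_q+1)}m^{-\Theta(q)}. \tag{7}$$

We may assume $n\ge16$, because (2) and (3) are trivial for bounded $m$.

### 4.1. Bounding the error by the objective

**Proposition 8** *There is a random variable $W\ge0$ with $\mathbb EW\lesssim n/m$ such that, for all $c\in\mathbb R^m$,*

$$\operatorname{Err}(f_c)+\gamma\|c\|_q^q\le2\big(\mathscr T_{\gamma,q}(c)-\|y-f_\rho\|_m^2\big)+W. \tag{8}$$

**Proof** We use the following case of Proposition 6 in Wu et al. (2007). Suppose that a class $\mathscr G$ satisfies $\|g\|_\infty\le B$ and $\mathbb Eg^2\le B\,\mathbb Eg$ for all $g\in\mathscr G$, and that $\log\mathscr N_2(\mathscr G,\epsilon)\le A\epsilon^{-p}$ with $0<p<2$. Then, with probability at least $1-e^{-t}$,

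$$\mathbb Eg\le\frac2m\sum_ig(x_i,y_i)+C_{B,p}\Big((A/m)^{2/(2+p)}+t/m\Big)\qquad\text{for all }g\in\mathscr G .$$

For each integer $j\ge0$, apply this to the functions $g=(\pi_M(f)-y)^2-(f_\rho-y)^2$ with $f\in2^jR\,\mathscr B_q(K)$. Here $\mathbb Eg=\operatorname{Err}(f)$, and $B=16M^2$ is admissible. The map $f\mapsto g$ is pointwise $4M$-Lipschitz, so Theorem 7 gives $p=1/\alpha_q$ and $A\lesssim(2^jR)^p$.

Use $t+j$ in place of $t$, and note that truncation does not increase the empirical loss. By (7), with probability at least $1-2e^{-t}$,

$$\operatorname{Err}(f_c)\le2\big(\|y-f_c\|_m^2-\|y-f_\rho\|_m^2\big)+C\,\frac{2^{jq/(1+q\sigma)}n+j+t}{m}$$

for all $j$ and all $c$ with $\|c\|_q\le2^jR$.

For each $c$, take the least such $j$. If $j\ge1$, then $\gamma\|c\|_q^q\gtrsim2^{jq}n/m$. Since $q/(1+q\sigma)<q$, the last term above is at most $\gamma\|c\|_q^q+C'(n+t)/m$ in all cases. Add $\gamma\|c\|_q^q$ to both sides and integrate the tail bound in $t$. ■

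### 4.2. Approximation from the sample centers

**Proposition 9** *There is a vector $c^0\in\mathbb R^m$, depending on the sample only through $x_1,\dots,x_m$, such that*

$$\|c^0\|_1\le C_0,\qquad\|c^0\|_q\lesssim R,\qquad\mathbb E\|f_{c^0}-f_\rho\|_m^2\lesssim n^{-2\alpha_u}+m^{-2s/d}.$$

*The constant $C_0$ depends only on $d$ and $s$.*

**Proof** Choose a finite expansion with $\|a\|_u\le1$ within uniform distance $n^{-\alpha_u}$ of $f_\rho$. Following DeVore and Temlyakov (1996), split off its $n$ largest terms. They satisfy $\sum|a_j|^q\le n^{1-q/u}$, and the remaining coefficients have $\ell_1$-norm at most $n^{1-1/u}$.

Prune the remaining part to $n$ terms by Lemma 6, with $Q=\rho_X$. By Hölder's inequality, the $q$-th powers of the new coefficients sum to at most $n^{1-q}n^{q-q/u}=R^q$. Altogether we obtain a deterministic expansion $g=\sum_ja_j'K_{t_j}$ with

$$\|a'\|_1\le1,\qquad\|a'\|_q^q\le2R^q,\qquad\|g-f_\rho\|_\rho\lesssim n^{-\alpha_u}.$$

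Call a dyadic cube *occupied* if each of its $D$ balls from Section 2.1 contains a sample point. Since the density is at least $\lambda$, a cube of side $h$ is unoccupied with probability at most $De^{-c_1mh^d}$, for some constant $c_1>0$.

For each $j$, consider the smallest occupied cube that contains $t_j$ and has side at least $m^{-1/d}$, and let $h_j$ be its side. Replace $K_{t_j}$ by its interpolant (4) on that cube, with sample points as nodes. If no such cube exists, replace $K_{t_j}$ by $0$ and put $h_j=2$. For dyadic $h\in[m^{-1/d},1]$ we have $\mathbb P(h_j>h)\le De^{-c_1mh^d}$. Hence $\mathbb Eh_j^{2s}\lesssim m^{-2s/d}$.

The resulting vector $c^0$ satisfies the two norm bounds, because each term has been replaced by at most $D$ terms with bounded weights. Minkowski's inequality gives $\mathbb E\|f_{c^0}-g\|_\infty^2\lesssim m^{-2s/d}$. Finally, $\mathbb E\|g-f_\rho\|_m^2=\|g-f_\rho\|_\rho^2$. ■

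### 4.3. Deriving the convergence rate

Since $c^0$ does not depend on the outputs,

$$\mathbb E\big(\|y-f_{c^0}\|_m^2-\|y-f_\rho\|_m^2\big)=\mathbb E\|f_{c^0}-f_\rho\|_m^2 . \tag{9}$$

A global minimizer satisfies $\mathscr T_{\gamma,q}(\hat c)\le\mathscr T_{\gamma,q}(c^0)$. Taking expectations in (8), and using (7), (9) and Proposition 9, we get

$$\mathbb E\big(\operatorname{Err}(f_{\hat c})+\gamma\|\hat c\|_q^q\big)\lesssim m^{-\Theta(u)}+m^{-2s/d}. \tag{10}$$

This proves (2).

## 5. Sparsity analysis

Chen et al. (2010) and Shi et al. (2019) bound the non-zero coefficients from below by testing second-order optimality along coordinate directions. We test it along a direction supplied by Lemma 5.

**Proposition 10** *Let $K\in\mathscr K$ and $0<q<1$. For every $\gamma>0$, every local minimizer $c$ of (1) satisfies*

$$\|c\|_0^{2\alpha_q}\lesssim\gamma^{-1}\|c\|_q^{2-q}.$$

**Proof** Suppose that $k=\|c\|_0\ge1$. For every $z$ supported on the support of $c$, second-order optimality gives

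$$2\|f_z\|_m^2\ge\gamma q(1-q)\sum_{c_i\ne0}|c_i|^{q-2}z_i^2 .$$

The $\lceil k/2\rceil$ smallest non-zero coefficients have modulus at most $t=(2/k)^{1/q}\|c\|_q$. Apply Lemma 5 to their centers, with $Q$ the empirical measure. It provides $z\ne0$ supported on them with $\|f_z\|_m^2\lesssim k^{-2\sigma}\|z\|_2^2$. Therefore $\gamma t^{q-2}\lesssim k^{-2\sigma}$, which is the claim. ■

For the $\gamma$ of Theorem 1, relation (7) gives $\gamma^{-1}R^{2-q}\asymp n^{2\alpha_q}$. Since $(2-q)/(2\alpha_q)\le q$,

$$\|\hat c\|_0\lesssim n\big(\|\hat c\|_q/R\big)^{(2-q)/(2\alpha_q)}\lesssim n+m\gamma\|\hat c\|_q^q .$$

Together with (10), this proves (3).

## 6. Statistical lower bounds

In this section and in Section 7.2, $\rho_X$ is the uniform distribution and $\|\cdot\|$ is its $L^2$-norm. For $\|f\|_\infty\le1/2$, let $\rho_f$ be the distribution with $y\in\{-1,1\}$ and $\mathbb E[y\,|\,x]=f(x)$.

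### 6.1. Kernels built from matrices

Fix a piecewise polynomial $\varphi\in\mathscr C^{\lceil s\rceil}(\mathbb R^d)$ with $0\le\varphi\le1$ that is supported in $X$ and equals $1$ on $[1/4,3/4]^d$. Let $N$ be a power of $2^d$. Divide $X$ into $N$ equal cubes $I_j$, with centers $t_j$ and rescaled bumps $\varphi_j$. The copy of $[1/4,3/4]^d$ in $I_j$ is called its *core*. Let $V$ be the span of the $\varphi_j$.

**Lemma 11** *Let $A$ be an $N\times N$ matrix whose columns have $\ell_1$-norm at most one. There is $K\in\mathscr K$ with $|K|\le1/2$ such that $K_t=\varphi_j(t)K_{t_j}\in V$ for $t\in I_j$, and*

$$\Big\|\sum_j\theta_jK_{t_j}\Big\|=\kappa\,\|A\theta\|_2\quad\text{for all }\theta\in\mathbb R^N,\qquad\text{where }\kappa\asymp N^{-\sigma}. \tag{11}$$

**Proof** For $\mathscr K^s$, let $B=SA$, where $S$ is a Hadamard matrix of order $N$ with entries $\pm1$. For $\mathscr K^s_+$, let $B=(A^TA)^{1/2}$. In both cases $|B_{ij}|\le1$. Put

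$$K(x,t)=c_0N^{-s/d}\sum_{i,j}B_{ij}\varphi_i(x)\varphi_j(t).$$

The summands are supported on non-overlapping cubes of side $N^{-1/d}$ in $X\times X$. Thus $K\in\mathscr K^s$ and $|K|\le1/2$ for a small constant $c_0$. In the second case $K$ is a Mercer kernel.

The left side of (11) equals $c_0\|\varphi\|N^{-s/d-1/2}\|B\theta\|_2$. Here $\|B\theta\|_2$ is $\sqrt N\|A\theta\|_2$ in the first case and $\|A\theta\|_2$ in the second. ■

For such a kernel, any expansion $\sum_ic_iK_{\xi_i}$ equals $\sum_j\theta_jK_{t_j}$ with $\theta_j=\sum_ic_i\varphi_j(\xi_i)$. We call $\theta$ its *reduced vector*. It satisfies $\|\theta\|_0\le\|c\|_0$ and $\|\theta\|_1\le\|c\|_1$.

**Lemma 12** *Let $f\in V$, $\|f\|_\infty\le1/2$ and $\rho=\rho_f$.*

*(i) For $g\in V$, we have $\operatorname{Err}(g)\gtrsim\min\{\|g-f\|^2,1/N\}$.*

*(ii) If $N\le m^{2/3}$, then with probability $1-o(1)$ every core contains a sample point and $\|g\|_m\asymp\|g\|$ for all $g\in V$.*

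*(iii) For fixed $g\in V\setminus\{0\}$ and $\zeta>0$,*

$$\mathbb P\big(|\langle y,g\rangle_m|\le\zeta\|g\|/\sqrt m\big)\lesssim\zeta+\sqrt{N/m}.$$

*(iv) If $\|f\|^2\le N/m$, then with probability at least $0.9$ we have $\langle y,g\rangle_m\le\sqrt{20N/m}\,\|g\|_m$ for all $g\in V$.*

**Proof** On the core of $I_j$, the functions $g$ and $f$ are constants $g_j$ and $f_j$, and $|\pi_M(g_j)-f_j|\ge\min\{|g_j-f_j|,1/2\}$. This gives (i).

By Chernoff's bound, with probability $1-o(1)$ every cube and every core contains $\asymp m/N$ sample points. This gives (ii).

The variable $yg(x)$ has variance at least $\frac34\|g\|^2$, and its modulus is at most $\|g\|_\infty\lesssim\sqrt N\|g\|$. The Berry–Esseen theorem gives (iii).

Let $\Pi$ be the empirical orthogonal projection onto $V$. Then $\mathbb E\|\Pi y\|_m^2\le\|f\|^2+N/m$, and Markov's inequality gives (iv). ■

### 6.2. Proof of Theorem 1(ii)–(iv)

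**Proof of (ii).** The target is the difference of two nearly parallel features, a device used for linear models by Zhang et al. (2017). We show that a coefficient budget large enough to represent it is better spent on fitting noise.

Take $N\asymp m^{1/(2\alpha_q+1)}$, so that $N\lesssim\sqrt m$ and $N^{1/q}\asymp\kappa\sqrt m$. Put $\eta=c_3N^{1/2-1/q}$, with a small constant $c_3$ to be chosen last. Apply Lemma 11 to the block diagonal matrix with blocks

$$\frac12\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix}\qquad\text{and}\qquad \mathrm{Id}_{N-2}.$$

Let $\tau=2^{-1/r}$ and $f=\tau(K_{t_1}-K_{t_2})\in\mathscr B_r(K)$. Then $\|f\|^2=2\tau^2\eta^2\kappa^2\asymp c_3^2N/m$.

By Lemma 12(iii) and Markov's inequality, there is a constant $\zeta>0$ with the following property for large $m$. With probability at least $0.9$, at least half of the indices $j\ge3$ satisfy $|\langle y,K_{t_j}\rangle_m|\ge\zeta\kappa/\sqrt m$. Intersect this event with those of Lemma 12(ii) and (iv). The intersection has probability at least $1/2$, and we work on it.

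For each $j\ge3$, choose one sample point in the core of $I_j$, and give it the coefficient $c_2(\kappa\sqrt m)^{-1}\operatorname{sgn}\langle y,K_{t_j}\rangle_m$. Call the resulting vector $c'$. If the constant $c_2$ is small enough, then $\|c'\|_q\le\tau$ and

$$\|y\|_m^2-\|y-f_{c'}\|_m^2\ge\frac{c_2\zeta(N-2)-Cc_2^2N}{m}\gtrsim\frac{c_2N}m .$$

Now let $c$ be any vector with $\|f_c-f\|\le\|f\|/2$. By (11), its reduced vector satisfies $\theta_1-\theta_2\ge\tau$. Hence $\|c\|_q\ge\|c\|_1\ge\tau$. On the other hand,

$$\|y\|_m^2-\|y-f_c\|_m^2\le2\langle y,f_c\rangle_m\lesssim\sqrt{N/m}\,\|f\|\lesssim c_3N/m .$$

For $c_3$ small enough, $c'$ has strictly smaller loss than $c$ and no larger penalty. So $c$ is not a global minimizer for any $\gamma$. By Lemma 12(i), every global minimizer has error $\gtrsim N/m\asymp m^{-\Theta(q)}$. ■

**Proof of (iii).** Apply Lemma 11 to the identity matrix. For $S\subset\{1,\dots,N\}$, put $f_S=N^{-1/r}\sum_{j\in S}K_{t_j}\in\mathscr B_r(K)$. The summands are orthogonal, each with squared norm $\asymp N^{-2\alpha_r-1}$.

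Take $N\asymp m^{1/(2\alpha_r+1)}$. If $S$ and $S'$ differ in one element, the Kullback–Leibler divergence between the two laws of the sample is $\lesssim m\|f_S-f_{S'}\|^2\lesssim1$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives the lower bound $N\cdot N^{-2\alpha_r-1}\asymp m^{-\Theta(r)}$.

For the second claim, take $2k\le N\lesssim k$ and $S=\{1,\dots,N\}$. The reduced vector of a $k$-term expansion has at least $N/2$ zero entries. By (11) and Lemma 12(i), the error is $\gtrsim N^{-2\alpha_r}$. ■

**Proof of (iv).** Let $h=(2m)^{-1/d}$ and $K(x,t)=c_0h^s\varphi(t/h)$. The constant function $f=c_0h^s$ belongs to $\mathscr B_r(K)$. With probability at least $1/2$, no sample point lies in $[0,h]^d$, and then every $f_c$ is zero. ■

## 7. Polynomial-time algorithms

We attach a kernel function to each edge of a graph, so that a small dense subgraph yields a sparse representation of a known target. An accurate shrinkage fit must then place almost all of its $\ell_1$-mass on few edges, and these edges must contain a dense subgraph.

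The idea of hiding a short linear dependence in a small non-expanding set appears in Applebaum et al. (2010). Inequality (12) below is a variant of the $\ell_1$-estimates for expander matrices in Berinde et al. (2008).

### 7.1. Vectors attached to a graph

Fix $\delta\in(0,1/10)$, on which constants may now depend. In Sections 7.1 and 7.2, $n$ denotes the number of vertices and is large. Put

$$\Lambda=2\lceil2/\delta\rceil,\qquad n_0=\lfloor n^{1-2\delta}/2\rfloor .$$

An edge set is *$\Lambda$-degenerate* if it can be emptied by repeatedly deleting a vertex of degree at most $\Lambda$. This can be checked in polynomial time. Such a set has an orientation in which every vertex is the tail of at most $\Lambda$ edges.

**Lemma 13** *With probability $1-o(1)$, the graph $G(n,n^{\delta-1})$ has maximum degree at most $2n^\delta$, and every set of at most $n_0$ of its edges is $\Lambda$-degenerate.*

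**Proof** The degree bound follows from Chernoff's inequality. For $v\le n^{1-2\delta}$, the probability that some $v$ vertices span at least $\Lambda v/2$ edges is at most

$$n^v\big(e\,v\,n^{\delta-1}/\Lambda\big)^{\Lambda v/2}\le n^vn^{-\delta\Lambda v/2}\le n^{-v}.$$

These probabilities sum to $o(1)$. Outside this event, every subgraph on at most $2n_0$ vertices has a vertex of degree at most $\Lambda$. ■

Let $G$ be any graph on $n$ vertices. Assign to its edges unit vectors $w_e\in\{\pm b^{-1/2}\}^b$ such that

$$|\langle w_e,w_{e'}\rangle|\le\frac1{4\Lambda}\qquad\text{for }e\ne e'.$$

By Hoeffding's inequality, independent random signs achieve this with probability $1-o(1)$ for a suitable $b\asymp\log n$. For $e=\{i,j\}$, let $v_e\in(\mathbb R^b)^n$ have $w_e$ in blocks $i$ and $j$, and zeros elsewhere. Write $U\theta=\sum_e\theta_ev_e$.

**Lemma 14** *If $F$ is a $\Lambda$-degenerate set of edges of $G$, then for every $\theta$,*

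$$\|\theta\|_1\le2\Lambda\sqrt n\,\|U\theta\|_2+2\sum_{e\notin F}|\theta_e| . \tag{12}$$

**Proof** Orient $F$ as above. For $e\in F$ with tail $i$, take the inner product of the block $(U\theta)_i$ with $w_e$. This gives

$$|\theta_e|\le\|(U\theta)_i\|_2+\frac1{4\Lambda}\sum_{e'\ni i}|\theta_{e'}| .$$

Each vertex is the tail of at most $\Lambda$ edges, and each edge has two endpoints. Summing over $F$ and using the Cauchy–Schwarz inequality, we get

$$\sum_{e\in F}|\theta_e|\le\Lambda\sqrt n\,\|U\theta\|_2+\tfrac12\|\theta\|_1 .$$

Rearranging yields (12). ■

### 7.2. The lower bounds in Theorem 3

Suppose that a polynomial-time algorithm solves task (a) or task (b). We construct a test that contradicts Assumption 1 for a sufficiently small $\delta$. Set

$$m=\lceil n^{2\sigma+2}\rceil\ \text{ for task (a)},\qquad\qquad m=\lfloor n_0^{1/\nu}\rfloor\ \text{ for task (b)}.$$

*Step 1: the regression problems.* The test accepts at once if $G$ has a vertex of degree greater than $2n^\delta$. Otherwise $G$ has at most $n^{1+\delta}$ edges, and the test draws the vectors $w_e$. Let $N$ be the least power of $2^d$ with $N\ge n^{1+\delta}$, and put

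$$k=\lceil n^\delta\rceil,\qquad\tau=(kb+1)^{-1/r},\qquad\eta=n^{-1/2-6\delta}.$$

Fix an edge $e_0$. Form the matrix with columns

$$\frac1{3\sqrt b}\big(v_e,\ \eta\,\mathbf 1_{\{e=e_0\}}\big)\in\mathbb R^{nb+1},$$

and pad it with zeros to size $N\times N$. Its columns have $\ell_1$-norm at most one. Let $K$ be the kernel given by Lemma 11, and write $K_e$ for the function $K_{t_j}$ belonging to the column $e$. The padded columns give zero functions, so we index reduced vectors by edges only. With $\kappa'=\kappa/(3\sqrt b)$,

$$\Big\|\sum_e\theta_eK_e\Big\|^2=\kappa'^2\big(\|U\theta\|_2^2+\eta^2\theta_{e_0}^2\big). \tag{13}$$

The test solves the linear system

$$U\theta^*=0,\qquad\theta^*_{e_0}=1, \tag{14}$$

and discards $e_0$ if there is no solution. Otherwise it puts $f=\tau\sum_e\theta^*_eK_e$. By (13), $f$ does not depend on which solution is used, so the test can compute $f$ without finding a sparse solution. Also $\|f\|=\tau\eta\kappa'$, which gives

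$$n^{-2\sigma-1-C_1\delta}\lesssim\|f\|^2\lesssim n^{-2\sigma-1-12\delta},\qquad C_1=13+2\sigma+2/r. \tag{15}$$

In particular $\|f\|^2=o(1/N)$, and hence $\|f\|_\infty\le1/2$.

We now fix $\delta$ so small that $C_1\delta\le1$ and that the error allowed in the task is $o(\|f\|^2)$. This is possible by (15). Indeed, the allowed error has order $n^{-2\sigma-1-\epsilon(2\sigma+2)}$ in task (a) and $n^{-(1-2\delta)(2\sigma+1+\epsilon/\nu)}$ in task (b).

*Step 2: the test.* For each edge $e_0$ that was not discarded, draw $m$ samples from $\rho_f$ and run the algorithm with the kernel $K$, stopping it at its time bound. Compute the reduced vector $\theta$ of its output. Let $F$ consist of the $n_0$ edges with the largest $|\theta_e|$, or of all edges if there are fewer. Accept if $F$ is not $\Lambda$-degenerate. Repeat this $n$ times independently, and reject if no run accepts.

The kernel, the samples and $\theta$ can be computed with exponentially small error in polynomial time. Errors of that size do not affect the estimates below. By Lemma 13, the test rejects $G(n,n^{\delta-1})$ with probability $1-o(1)$, whatever the algorithm returns.

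*Step 3: a dense subgraph gives a soft sparse target.* From now on, suppose that $G$ has maximum degree at most $2n^\delta$ and that some $k$ vertices span at least $k^{1+\delta/2}$ edges. The vectors $v_e$ of these edges lie in a space of dimension $kb<k^{1+\delta/2}$. So $U$ has a non-zero null vector with at most $kb+1$ non-zero entries.

Let $e_0$ be an edge at which this vector has maximal modulus. After scaling, the vector solves (14) and has entries in $[-1,1]$. By the choice of $\tau$, we have $f\in\mathscr B_r(K)$ and $\rho_f\in\mathscr P_r(K)$ for this $e_0$.

The algorithm therefore succeeds on this problem with probability at least $1/2$. On success, Lemma 12(i) shows that its output $g=\sum_e\theta_eK_e$ satisfies $\|g-f\|\le\|f\|/2$. By (13),

$$\theta_{e_0}\ge\tau/2,\qquad\sqrt n\,\|U\theta\|_2\le\sqrt n\,\tau\eta/2=o(\tau). \tag{16}$$

We claim that success also implies

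$$\sum_{e\notin F}|\theta_e|=o(\tau), \tag{17}$$

except on an event of probability $0.1+o(1)$. In task (b) the sum is zero, because $\|\theta\|_0\le m^\nu\le n_0$.

*Step 4: proof of (17) for shrinkage fits.* In task (a) we have $N\le m^{2/3}$, and (15) gives $m\|f\|^2\lesssim n^{1-12\delta}=o(N)$. We may thus work on the events of Lemma 12(ii) and (iv). Then $\|g\|_m\lesssim\|f\|$. Put

$$z_e=\langle y-g,K_e\rangle_m,\qquad\mu=n^{-4\delta}\kappa'/\sqrt m .$$

We first show that $|z_e|<\mu$ for at most $n_0$ edges. Any such edge has $|\langle y,K_e\rangle_m|<2\mu$ or $|\langle g,K_e\rangle_m|>\mu$.

For edges of the first kind, note that $\|K_e\|\ge\kappa'$ and $\sqrt{N/m}\lesssim n^{-4\delta}$. By Lemma 12(iii), their expected number is $\lesssim n^{1+\delta}n^{-4\delta}=o(n_0)$. With probability $1-o(1)$ there are at most $n_0/2$ of them.

For edges of the second kind, the degree bound gives $\|U\theta'\|_2^2\lesssim n^\delta\|\theta'\|_2^2$ for all $\theta'$. By (13), Lemma 12(ii) and duality,

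$$\sum_e\langle g,K_e\rangle_m^2\lesssim n^\delta\kappa'^2\|g\|_m^2 .$$

Their number is therefore $\lesssim n^{9\delta}m\|f\|^2\lesssim n^{1-3\delta}=o(n_0)$.

We now use Definition 2. Write the output as $g=\sum_ic_iK_{\xi_i}$. Each product $\theta_ez_e$ is the sum of $c_i\langle y-g,K_{\xi_i}\rangle_m$ over the centers in the cube belonging to $e$. Hence

$$\sum_e|\theta_ez_e|\le\sum_i\big|c_i\langle y-g,K_{\xi_i}\rangle_m\big|\le\langle y-g,g\rangle_m+\frac2m\lesssim\sqrt{N/m}\,\|f\| .$$

The last step uses Lemma 12(iv) and the bound $\|f\|^2\gtrsim1/(mN)$, which follows from (15) and $C_1\delta\le1$.

The set $F$ contains the $n_0$ largest entries of $\theta$, and at most $n_0$ edges have $|z_e|<\mu$. Therefore

$$\sum_{e\notin F}|\theta_e|\le\sum_{|z_e|\ge\mu}|\theta_e|\lesssim\frac{\sqrt{N/m}\;\tau\eta\kappa'}{\mu}\lesssim\tau\,n^{-3\delta/2}.$$

This proves (17).

*Step 5: conclusion.* Relations (16) and (17) hold together with probability at least $0.4-o(1)$. If $F$ were $\Lambda$-degenerate on that event, Lemma 14 would give $\tau/2\le\|\theta\|_1=o(\tau)$, which is impossible for large $n$. So each run with this $e_0$ accepts with probability at least $1/3$. The test then accepts with probability $1-o(1)$, uniformly in $G$. This contradicts Assumption 1. ■

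### 7.3. The upper bounds in Theorem 3

Let $s\ge d/2$, and use Section 4 with $q=u=1$.

For task (a), problem (1) is a convex quadratic program, and its solution is a shrinkage fit. By (2) and Markov's inequality, its error is $O(m^{-\Theta(1)})$ with probability at least $1/2$.

For task (b), let $c^1$ minimize $\|y-f_c\|_m^2$ subject to $\|c\|_1\le C_0$, with $C_0$ from Proposition 9. Prune $c^1$ to $k=\lfloor m^\nu\rfloor$ terms by Lemma 6, with $Q$ the empirical measure, preserving the functional $c\mapsto\langle y-f_{c^1},f_c\rangle_m$. The result $c'$ satisfies $\|c'\|_1\le C_0$ and

$$\|y-f_{c'}\|_m^2=\|y-f_{c^1}\|_m^2+\|f_{c'}-f_{c^1}\|_m^2\le\|y-f_{c^0}\|_m^2+Ck^{-2\sigma-1}.$$

By (8), (9) and Proposition 9,

$$\mathbb E\operatorname{Err}(f_{c'})\lesssim m^{-\Theta(1)}+k^{-2\sigma-1}\lesssim m^{-\nu(2\sigma+1)}\qquad\text{for }\nu\le1/(2\sigma+2).$$

Markov's inequality again gives the required success probability.

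The pruning takes $O(\log m)$ rounds, each requiring a singular value decomposition and a vertex of a polytope. In both tasks, polynomially many bits of precision suffice, since Definition 2 has a tolerance and (8) holds for every coefficient vector. This completes the proof of Theorem 3. ■

## 8. Conclusion

For kernels of smoothness $s\ge d/2$ and input densities bounded below, the worst-case rate of $\ell_q$-regularized kernel regression on $\ell_r$-hulls is exactly $m^{-\Theta(\max\{q,r\})}$. For $q\le r$ and $q<1$, the global minimizer attains optimal accuracy and optimal sparsity at the same time. Under the Dense versus Random conjecture, no part of its polynomial advantage over the Lasso can be guaranteed by a polynomial-time shrinkage method. Under the same conjecture, the trade-off for short expansions computed in polynomial time has the exponent of the $\ell_1$-hull. Faster guarantees for such methods must therefore use more about the kernel than its smoothness and positive definiteness. We have not determined the best polynomial-time rate for estimators of unrestricted form.
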